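# Robust Server Placement with Any Number of Failures: A Constant-Factor Approximation for Minor-Free Networks with Bounded Bandwidth-to-Workload Spread

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust Server Placement (RSP), introduced by Qu et al., asks for a budgeted placement of heterogeneous edge servers that maximizes the workload served after the worst $k$ servers fail. We give a deterministic polynomial-time algorithm that achieves a constant approximation ratio for every $k$, under two assumptions. First, offloading is governed by distance thresholds in a graph that excludes a fixed minor, which covers planar networks and the Euclidean plane. Second, the bandwidth needed per unit of workload varies across access points by at most a constant factor; in general, our ratio grows logarithmically with this spread. The budget, the number of failures, and the thresholds are all respected exactly. If either assumption is dropped, no deterministic polynomial-time algorithm achieves a constant ratio unless 3SAT with $m$ clauses can be decided in time $2^{O(m^{0.8})}$. The proof has two parts. An ascending auction gives a 50-approximation for the version without rerouting, for any monotone submodular function under a matroid and a knapsack constraint. A decomposition of balls in minor-free graphs then reduces RSP to that version.

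**Index Terms**—Edge computing, server placement, robust submodular optimization, polymatroids, minor-free graphs.

## 1 Introduction

Mobile edge computing serves users from small servers placed at access points (APs). These servers are much less dependable than a data center, so an operator needs to know how much workload a deployment still serves when some of them are down.

Qu et al. [1] formalized this as Robust Server Placement (RSP). Servers have different capacities, each has its own cost at each AP, and the total cost is bounded. An adversary disables $k$ of the deployed servers, and the workload is rerouted to the survivors. The goal is to maximize what is then served.

For $S$ servers, the ratios stated in [1] are proportional to $\max\{1-\kappa_g,\frac1{S-k},\frac1{k+1}\}$, where $\kappa_g$ is the curvature of the objective. The curvature equals 1 as soon as one useful server-AP pair is redundant given all the others. The ratios then vanish as $k$ and $S-k$ grow.

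These ratios also do not hold as stated. Take one AP with ample workload and bandwidth, three servers with capacities $2,1,1$ and costs $2,1,1$, budget 2, and $k=1$. Both algorithms of [1] begin with the largest server, exhaust the budget, and obtain 0. The optimum is 1.

In this paper, we ask when RSP has a constant-factor approximation with $k$ as part of the input. There are two obstacles. First, an optimal placement may contain only $k+1$ useful servers and spend its whole budget. The constant-factor losses that are harmless in ordinary submodular maximization then reduce the value to zero. Second, finding the worst failure set is a densest-subgraph problem, so even the value of a given placement is hard to estimate.

We first solve a *static* problem, in which the load of a failed server is lost, by an auction that loses nothing in cost or in the number of servers. We then delete from the network every bottleneck too large to matter. On minor-free networks with bounded spread, we show that rerouting gains only a constant factor in the modified instance.

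Our contributions are as follows.

- **RSP on minor-free networks (Theorem 4).** On $K_h$-minor-free networks, we obtain the ratio $900L+18\gamma_h$ for every $k$. Here $\gamma_h$ depends only on $h$, and $L$ is at most 2 plus the binary logarithm of the spread of the bandwidth-to-workload ratios. Costs and capacities are arbitrary.
- **Necessity of both assumptions (Theorem 1).** Assuming that 3SAT has no $2^{O(m^{0.8})}$-time algorithm, no deterministic polynomial-time algorithm has a constant ratio on general networks with $L=1$, or on planar networks with unbounded $L$.
- **The static problem (Theorem 3).** We give a 50-approximation for every $k$, every monotone submodular function, and any one matroid and one knapsack constraint.
- **Arbitrary networks (Theorem 5).** With neither assumption, we obtain constant ratios if load is not rerouted, if $k$ bounds only the expected number of failures, or if the benchmark faces $(1+\varepsilon)k$ failures for a fixed $\varepsilon>0$.

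Section 2 reviews related works. Sections 3 and 4 give the model, its transformations, and the hardness result. Section 5 solves the static problem, and Section 6 solves RSP. Section 7 treats arbitrary networks, and Section 8 concludes.

## 2 Related Works

Three lines of research are closest to this paper.

**Robust Submodular Maximization:** Maximization against $k$ deletions was introduced by Krause et al. [2]. Under a cardinality constraint, Orlin et al. [3] and Bogunovic et al. [4] obtained constant ratios when $k$ is small relative to the solution size. For general independence systems, the method of [3] loses a factor $k+1$ and enumerates $n^{k+1}$ sets. The guarantees of Tzoumas et al. [5] for matroids depend on the curvature or on $k$. Our Lemma 2 is the Lagrangian argument familiar from budgeted uncertainty [6] and network interdiction [7]. The link between flow interdiction and densest subgraphs appears in [8].

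**Max-Min Allocation:** Davies et al. [9] and Bamas et al. [10] studied matroid versions of the Santa Claus problem. For equal demands and no costs, the local search of [10] gives our Theorem 2 with the better constant $4+\varepsilon$. We need unequal demands and exact cost preservation. Cost-preserving rounding was developed for allocation problems in [11], and as a general framework by Blauth and Zenklusen [12]. Our auction combines ascending prices [13] with the preemption rule of streaming matching [14]. Its accounting resembles the price margins in an existence proof of Feige and Rashkovits [15]. Our final treatment of the budget follows Ravi and Goemans [16].

**Geometric and Minor-Free Set Systems:** Our Lemma 5 is an analogue, for minor-free metrics, of Matoušek's shallow cutting lemma [17]. Contracting Voronoi cells to obtain a sparse minor has been used for covering by balls [18], [19]. We combine it with Thorup–Zwick clusters [20], Clarkson–Shor sampling [21], recursive division [22], and separators of region intersection graphs [23], [24].

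As far as we know, no earlier work gives a constant ratio for RSP with unbounded $k$, even in the plane.

## 3 Model and Problem Statement

### 3.1 System Model

We use the model of [1], with a set $\mathcal N$ of APs and a set $\mathcal S$ of $S$ servers. Server $s$ has capacity $d_s$ and costs $c_{js}$ at AP $j$. AP $i$ has workload $w_i$, which requires bandwidth $b_i$. Its uplink bandwidth is $B_i^{up}$ and its downlink bandwidth is $B_i$. The indicator $q_{ij}$ says whether $i$ may offload to $j$. All data are nonnegative rationals.

An AP with $w_i>0$ is a *client*. We assume that there is a client, and that $b_i>0$ for every client. Put
$$\rho_i=b_i/w_i,\qquad \hat w_i=\min\{w_i,\,B_i^{up}/\rho_i\}.$$

Let $\Omega=\mathcal N\times\mathcal S$. A load vector $x\in\mathbb R_+^\Omega$ is *realizable* if $x_{js}\le d_s$ for all $j,s$, and there are amounts $u_{ij}\ge0$, zero whenever $q_{ij}=0$, such that for all clients $i$ and APs $j$,
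$$\sum_j u_{ij}\le\hat w_i,\qquad \sum_i\rho_iu_{ij}\le B_j,\qquad \sum_i u_{ij}=\sum_s x_{js}.\tag{1}$$
For $A\subseteq\Omega$, the served workload $g(A)$ is the largest total of a realizable vector supported on $A$. With $u_{ij}=w_iy_{ij}$, this is the allocation program $\mathbf{P0}'$ of [1].

### 3.2 Problem Statement

A placement $A\subseteq\Omega$ is *feasible* if it uses each server at most once and its cost $c(A)$ is at most the budget $C_0$. The first condition is a partition matroid constraint. For a set function $f$, write
$$R_k(f,A)=\min_{H\subseteq A,\ |H|\le k}f(A\setminus H).$$
RSP is to maximize $R_k(g,A)$ over feasible placements. We denote its optimum by $\mathrm{OPT}_k$. An $\alpha$-approximation attains at least a $1/\alpha$ fraction of the optimum.

**Definition 1.** An instance is *$K_h$-minor-free* if its APs lie at vertices of a connected $K_h$-minor-free graph $G$ with positive edge lengths, and there are real numbers $r_i,r'_j$ such that, for every client $i$ and AP $j$,
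$$q_{ij}=1\iff \mathrm{dist}_G(i,j)\le r_i+r'_j.$$
It is *planar* if $G$ can be chosen planar.

This covers hop limits, latency limits that differ between clients, and ranges that differ between APs. It also covers Euclidean distances in the plane. To see this, draw the segment between every two APs and add a vertex at each crossing. The resulting planar graph has the same distances between APs.

**Definition 2.** The *number of bandwidth classes* $L$ is the number of distinct values of $\lfloor\log_2\rho_i\rfloor$ among the clients.

Thus $L\le2+\log_2(\max_i\rho_i/\min_i\rho_i)$. The simulation parameters of [1] give $L\le3$.

We use standard facts about polymatroids [25]. A *rank function* is a monotone submodular $f:2^E\to\mathbb Q_+$ with $f(\emptyset)=0$. Its polymatroid is
$$P(f)=\{x\in\mathbb R^E_+:x(X)\le f(X)\text{ for all }X\subseteq E\}.$$
We write $f(e\mid X)=f(X+e)-f(X)$, $\chi_e$ for a unit vector, and $z|_X$ for the vector $z$ with entries outside $X$ set to zero.

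- **(F1)** For $y\ge0$, all maximal vectors of $P(f)$ below $y$ have the same sum, namely $\min_{H\subseteq E}\{f(E\setminus H)+y(H)\}$.
- **(F2)** The marginal values along any ordering form a vector of $P(f)$.
- **(F3)** Adding parallel copies of elements and imposing upper bounds on coordinates preserve polymatroids. The new rank function can be evaluated in polynomial time.
- **(F4)** In a single-source network, the maximum flow into a set of sinks is a rank function. Its polymatroid consists of the vectors that flows can deliver to the sinks.

General rank functions and matroids are given by oracles. Running times are polynomial in the size of the ground set and the encoding length of all numbers, including oracle values. We write $f_{\min}$ for the smallest positive value of $f$ on a singleton. Every positive value of $f$ is at least $f_{\min}$. If $f\equiv0$, the placement algorithms below return the empty set.

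## 4 Problem Formulation

In this section, we replace $g$ by a flow function, formulate the static problem, and show why RSP needs assumptions on the input.

### 4.1 Transformation into a Flow Problem

We do not assume that $g$ is submodular. Instead, we approximate it by a rank function whose minimum cuts have a simple form.

Let $\bar\rho_1<\dots<\bar\rho_L$ be the values of $2^{\lfloor\log_2\rho_i\rfloor}$. Client $i$ has *class* $t$ if $\bar\rho_t\le\rho_i<2\bar\rho_t$. For $0\le t\le L$, let $\Gamma_t(j)$ be the set of clients of class at most $t$ that may offload to $j$. Put $\beta_{jt}=B_j/\bar\rho_{t+1}$ for $t<L$, and $\beta_{jL}=0$.

Build a network with a source, a node for each client, nodes $v_{j0},\dots,v_{jL}$ for each AP $j$, and a sink for each pair in $\Omega$. Its arcs are:

- from the source to client $i$, with capacity $\hat w_i$;
- from client $i$ of class $t$ to $v_{jt}$ whenever $q_{ij}=1$, with infinite capacity;
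- from $v_{j,t+1}$ to $v_{jt}$ for $0\le t\le L$, with capacity $\beta_{jt}$, where $v_{j,L+1}$ means the source;
- from $v_{j0}$ to the sink $(j,s)$, with capacity $d_s$.

Let $f(A)$ be the maximum flow into the sinks of $A$. By (F4), $f$ is a rank function. Writing $d(A_j)$ for the total capacity that $A$ places at $j$, we have
$$f(A)=\min_{J,\,t}\Big\{\sum_{j\notin J}d(A_j)+\sum_{j\in J}\beta_{j,t(j)}+\hat w\Big(\bigcup_{j\in J}\Gamma_{t(j)}(j)\Big)\Big\},\tag{2}$$
where $J\subseteq\mathcal N$ and $t:J\to\{0,\dots,L\}$.

Indeed, each expression in (2) is the capacity of a cut. Conversely, take a finite cut. Let $J$ contain the APs whose node $v_{j0}$ is on the sink side, and let $t(j)$ be the largest $t$ such that $v_{j0},\dots,v_{jt}$ are all on that side. The cut then contains every arc counted in (2).

**Lemma 1.** *Every realizable vector lies in $P(f)$, and $x/3$ is realizable for every $x\in P(f)$. In particular, $g\le f\le3g$.*

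*Proof.* Route amounts satisfying (1) through the network. For $t<L$, the arc from $v_{j,t+1}$ to $v_{jt}$ carries only clients with $\rho_i\ge\bar\rho_{t+1}$, so it carries at most $B_j/\bar\rho_{t+1}$. The flow is therefore feasible.

Conversely, take a flow delivering $x$, and an AP $j$ with inflow $U>0$. Keep $U/3$ of this inflow, lowest classes first, and let $t$ be the highest class kept. At least $2U/3$ of the original inflow has class at least $t$, so $2U/3\le\beta_{j,t-1}=B_j/\bar\rho_t$. The part kept needs bandwidth at most $2\bar\rho_tU/3\le B_j$. Doing this at every AP realizes $x/3$. □

### 4.2 Formulation of the Static Problem

For $x\in\mathbb R^E_+$, let $\mathrm{rem}_k(x)=\min_{|H|\le k}x(E\setminus H)$ be the load that remains after the $k$ largest entries are lost. For any rank function $f$, the *static value* of $A$ is
$$\sigma_k(f,A)=\max\{\mathrm{rem}_k(x):x\in P(f),\ x\text{ supported on }A\}.$$
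Clearly $\sigma_k(f,A)\le R_k(f,A)$.

**Lemma 2.** *For every rank function $f$, the value $\sigma_k(f,A)$ is the minimum of $\mathbb E f(A\setminus H)$ over random sets $H\subseteq A$ with $\mathbb E|H|\le k$. Some minimizing distribution is supported on at most two sets.*

*Proof.* For every $\lambda\ge0$,
$$\mathrm{rem}_k(x)\ge\sum_e\min\{x_e,\lambda\}-\lambda k.$$
Equality holds when $\lambda$ is the $(k+1)$-st largest entry, or zero if there is none. By (F1),
$$\sigma_k(f,A)=\max_{\lambda\ge0}\ \min_{H\subseteq A}\{f(A\setminus H)+\lambda(|H|-k)\}.$$
This is the dual of the stated minimization, viewed as a linear program in the probabilities. That program has two constraints besides nonnegativity, so a basic optimum uses at most two sets. □

### 4.3 Problem Hardness

We use the following consequence of Manurangsi [26, Theorems 6 and 7], obtained by taking $\ell=\Theta(n^{3/4})$ there. For each constant $\xi>0$, a deterministic reduction maps a 3SAT formula with at most $m$ clauses, in time $2^{O(m^{0.8})}$, to a graph and an integer $\kappa\ge2$. If the formula is satisfiable, the graph has a $\kappa$-clique. Otherwise, any $\kappa$ vertices span at most $\xi\binom\kappa2$ edges.

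The hypothesis of the next theorem follows from the Almost-ETH of [26].

**Theorem 1.** *Suppose that 3SAT with $m$ clauses has no deterministic $2^{O(m^{0.8})}$-time algorithm. Then RSP has no deterministic polynomial-time constant-factor approximation (i) on instances with $L=1$, or (ii) on planar instances with unrestricted $L$.*

*Proof.* Suppose that an $\alpha$-approximation exists, and set $\xi=(12\alpha)^{-2}$. Consider $M+1$ formulas whose graphs have the same $\kappa$ and the same number $M\ge\binom\kappa2$ of edges. We show how to name one that is not the only satisfiable formula among them.

*Construction.* Take the disjoint union of the graphs, with vertices $1,\dots,n$. For each edge, create an AP with no workload and a server of capacity 2. Set $C_0=M^2$ and $k=M^2-\binom\kappa2$. Each server costs 1 at its own AP and $C_0+1$ elsewhere. Feasible placements are thus sets of at most $M^2$ edges.

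Let $\nu(X)$ be the number of vertices touched by an edge set $X$. We add clients of workload 1 so that
$$\nu(X)\le g(X)\le3\nu(X).\tag{3}$$
All unspecified bandwidths are ample.

For (i), create a client with $b_i=1$ for each vertex, allowed to offload to the incident edges. Then $g=\nu$.

For (ii), write each edge as $(u,v)$ with $u<v$, and put $\Lambda=2S$. Each vertex $u$ has a left client requiring bandwidth $\Lambda^u$. Each second endpoint $v$ has a right client requiring bandwidth 1. The AP $(u,v)$ has downlink bandwidth $\Lambda^u+1$.

Join a new hub to left client $u$ by an edge of length $n+1-u$, and to AP $(u,v)$ by an edge of length $n+u$. Join AP $(u,v)$ to right client $v$ by an edge of length $2n+1$. Removing the hub leaves a forest, so the network is planar. Allow offloading within distance $2n+1$.

Now AP $(u,v)$ can serve exactly the right client $v$ and the left clients $u'\ge u$. It can serve left client $u$ and right client $v$ together in full. From all left clients $u'>u$, it can take at most $2/\Lambda=1/S$. Hence $\nu(X)\le g(X)\le2\nu(X)+1$, which gives (3).

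*Naming a formula.* Run the approximation algorithm, and pad its output to exactly $M^2$ edges. Padding cannot lower $R_k$. Only $M$ edges are omitted, so the output contains one of the graphs entirely. Name its formula.

Suppose that exactly one formula is satisfiable. In the graph of any other formula, $p$ vertices span at most $\min\{p^2,\xi\kappa^2\}/2\le\sqrt\xi\,p\kappa/2$ edges if $p\le\kappa$. By averaging, they span at most $\xi p^2/2$ edges if $p\ge\kappa$. So a set of at most $3\alpha\kappa$ vertices in these graphs spans at most
$$(3\alpha\sqrt\xi+9\alpha^2\xi)\kappa^2/2=5\kappa^2/32<\binom\kappa2$$
edges. Deploying all $M^2$ edges of these graphs therefore shows that $\mathrm{OPT}_k>3\alpha\kappa$. The output then has value above $3\kappa$. By (3) it contains no $\kappa$-clique, so the named formula is unsatisfiable.

*Deciding 3SAT.* We prune the self-reduction tree, as in Selman's argument for selective sets [27]. Let $T=2^{O(m^{0.8})}$ bound $\kappa$ and $M$. Fix the variables one at a time, keeping a list of restricted formulas. Discard any formula whose graph has fewer than $\binom\kappa2$ edges.

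While the list has more than $T^3$ members, more than $T$ of them share the same pair $(\kappa,M)$. Apply the procedure above to $M+1$ of these and discard the named one. The last satisfiable formula in the list is never discarded. This decides 3SAT in time $2^{O(m^{0.8})}$, a contradiction. □

## 5 Solution of the Static Problem

In this section, $f$ is any rank function and $\mathcal M$ is any matroid on $E$. Given demands $z\in\mathbb Q_+^E$, call a set $X$ *$\alpha$-light* if $z|_X/\alpha\in P(f)$. We first find a light base of small weight, where the weights $\omega\in\mathbb Q^E$ may have either sign.

### 5.1 Algorithm

#### 5.1.1 Key Idea of Algorithm 1

Each element bids for one eighth of its demand, and stays selected while it holds at least half of that amount. A bid is protected at four times the price that it pays, so displacing it is expensive. As a result, the selected elements pay more, up to a small additive term, than a 1-light base would pay. They also minimize weight plus payment, so their weight cannot be larger.

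#### 5.1.2 Description of Steps in Algorithm 1

*Initialization.* Scale $\omega$ to be integral. Delete the elements with $z_e>f(\{e\})$, which lie in no 1-light base. If this lowers the rank of $\mathcal M$, report failure. Put $\varepsilon=1/(1+z(E))$. All prices lie on the grid $\{\varepsilon,4\varepsilon,16\varepsilon,\dots\}$.

*Bids.* A bid $b$ is a new copy of an element $e(b)$, with a price $p_b$ and a payment $\pi_b$. For a set $Y$ of copies, define
$$F(Y)=\max\Big\{\sum_{b\in Y}y_b:\ 0\le y_b\le z_{e(b)}/8,\ \ \sum_{b\in Y}y_b\chi_{e(b)}\in P(f)\Big\}.$$
By (F3), $F$ is a rank function that can be evaluated in polynomial time. Bids are never deleted. Let $\mathcal B$ be the set of bids made so far, and $\mathcal B_{>p}$ those with price above $p$.

*Holdings.* Order $\mathcal B$ by decreasing price, with older bids first among equal prices. The *holding* $y_b$ is the marginal $F$-value of $b$ with respect to its predecessors. By (F2), $\sum_b y_b\chi_{e(b)}\in P(f)$. A bid is *live* if $y_b\ge z_{e(b)}/16$, and *dead* otherwise.

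*Levels.* The *level* $\ell(e)$ is the smallest grid point $p$ such that a new copy $e'$ of $e$ has $F(e'\mid\mathcal B_{>p})=z_e/8$. It exists because $\mathcal B_{>p}$ is empty for large $p$. By submodularity, adding bids never raises a holding and never lowers a level.

*Adjusted weights.* If $e$ has a live bid $b$, put $\tilde\omega_e=\omega_e+\pi_b$. Otherwise put $\tilde\omega_e=\omega_e+\ell(e)z_e/8$. Only elements without a live bid will bid, so this is well defined.

**Algorithm 1: Auction for a Light Base**

1. Set $\mathcal B\leftarrow\emptyset$ and $A\leftarrow\emptyset$.
2. If $A$ is a base, return $A$.
3. Find a base $D$ of minimum adjusted weight greedily, breaking ties in favor of $A$. Choose $e\in D\setminus A$.
4. Add a bid for $e$ with price $4\ell(e)$ and payment $\ell(e)z_e/8$, using the level before the addition.
5. Recompute holdings and levels. Let $A$ be the set of elements with a live bid.
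6. If the total payment of all bids exceeds $14(1+\sum_e|\omega_e|)$, report failure. Otherwise go to line 2.

### 5.2 Performance Analysis

Let $\Pi_{\rm live}$ and $\Pi_{\rm dead}$ be the total payments of the live and dead bids, and let $W=\sum_bp_by_b$.

**Lemma 3.** *After every iteration, $\Pi_{\rm dead}\le\Pi_{\rm live}$ and $W\le6\Pi_{\rm live}$.*

*Proof.* Suppose that $e$ makes a bid $b$ at level $\ell$. The marginal value of $b$ is $z_e/8$ with respect to every set of old bids priced above $\ell$. Hence $b$ starts with holding $z_e/8$, and those bids keep their holdings.

The sum of all holdings is $F(\mathcal B)$, which does not decrease. So the other old bids lose at most $z_e/8$ in total, at prices at most $\ell$. Their contribution to $W$ therefore falls by at most $\pi_b$. Summing over the iterations, the total loss is at most $\Pi_{\rm live}+\Pi_{\rm dead}$.

Each bid $b$ initially contributes $4\pi_b$ to $W$, and a dead bid has lost more than half of this. Thus $2\Pi_{\rm dead}\le\Pi_{\rm live}+\Pi_{\rm dead}$. It follows that $W\le4\Pi_{\rm live}+2\Pi_{\rm dead}\le6\Pi_{\rm live}$. □

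**Lemma 4.** *If $O$ is 1-light, then $\sum_{o\in O}\ell(o)z_o/8<W/7+1$.*

*Proof.* Fix a real $p\ge\varepsilon$. Put $O_p=\{o\in O:\ell(o)>p\}$ and $x=\sum_{b\in\mathcal B_{>p}}y_b\chi_{e(b)}$. Then $x\in P(f)$ and $x(E)=F(\mathcal B_{>p})$. Rounding $p$ down to the grid does not change $\mathcal B_{>p}$. So the definition of the level gives
$$x+(z_o/8)\chi_o\notin P(f)\quad\text{for all }o\in O_p.$$

Extend $x$ to a maximal vector $x'\in P(f)$ below $x+z|_{O_p}$. The last display gives $x'(E)\le x(E)+z(O_p)/8$. Since $z|_{O_p}\in P(f)$, fact (F1) gives $x'(E)\ge z(O_p)$. Therefore
$$\tfrac78\,z(O_p)\le F(\mathcal B_{>p}).$$
Integrate over $p\ge\varepsilon$, using $\int_0^\infty F(\mathcal B_{>p})\,dp=W$. This yields $7\sum_{o\in O}(\ell(o)-\varepsilon)z_o/8\le W$. Finally, $\varepsilon z(O)/8<1$. □

**Theorem 2.** *Algorithm 1 runs in polynomial time, and any set it returns is a 16-light base. If a 1-light base $O$ exists, it returns a base $A$ with $\omega(A)\le\omega(O)$.*

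*Proof.* The set $A$ is always 16-light, by the definition of a live bid.

*Invariant.* We claim that no $e\in A$ is spanned in $\mathcal M$ by
$$(A-e)\cup\{e':\tilde\omega_{e'}<\tilde\omega_e\}.$$
This condition implies that the greedy base $D$ in line 3 contains $A$. Conversely, it holds for any subset of a minimum-weight base. Indeed, the elements lighter than $e$ are spanned by the elements of that base lighter than $e$.

The condition holds initially. If it holds before an iteration, then it holds for $A+e\subseteq D$, where $e$ is the new bidder. The iteration replaces $A+e$ by a subset whose adjusted weights are unchanged. No other adjusted weight decreases, because levels never decrease. The invariant is thus preserved.

*Weight.* After any iteration, let $D\supseteq A$ be a base of minimum adjusted weight. Every element satisfies $\tilde\omega_e\le\omega_e+\ell(e)z_e/8$. By Lemmas 3 and 4,
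$$\omega(D)+\Pi_{\rm live}\le\tilde\omega(D)\le\tilde\omega(O)<\omega(O)+\tfrac67\Pi_{\rm live}+1.$$
Hence $\omega(D)\le\omega(O)$ by integrality. The same inequality shows that the total payment is at most $2\Pi_{\rm live}<14(1+\sum_e|\omega_e|)$. So the algorithm does not report failure, and at termination $A=D$.

*Running time.* An element with $z_e=0$ bids at most once. Now let $z_e>0$, and suppose that its bid at level $\ell$ dies. All predecessors of that bid lie in $\mathcal B_{>\ell}$. By submodularity, a new copy of $e$ has marginal value below $z_e/8$ with respect to $\mathcal B_{>\ell}$. Thus $\ell(e)\ge4\ell$.

The payments of $e$ therefore start at $\varepsilon z_e/8$ or more, and at least quadruple each time. Line 6 then bounds the number of bids by a polynomial. □

### 5.3 From Light Bases to Placements

**Theorem 3.** *Let $f$ be a rank function, $\mathcal M$ a matroid, $c\ge0$ a cost vector, $C_0\ge0$ a budget, and $k\ge0$ an integer. Let $\sigma^*$ be the maximum of $\sigma_k(f,A)$ over independent sets of cost at most $C_0$. In deterministic polynomial time, one can find such a set $A$ and a vector $x\in P(f)$ supported on it with $\mathrm{rem}_k(x)\ge\sigma^*/50$.*

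*Proof.* Let $n=|E|$, and scale $c$ and $C_0$ to integers. The algorithm builds a list of feasible candidates, including the empty one, and returns the one with the largest $\mathrm{rem}_k$. We may assume that $\sigma^*>0$.

Take an optimal vector, let $\lambda^*$ be its $(k+1)$-st largest entry, and cap all entries at $\lambda^*$. The resulting vector $x^*$ is still optimal. Its sum is $(k+\tau)\lambda^*$, where $\tau=\sigma^*/\lambda^*\in[1,n]$.

Giving load $f_{\min}/n$ to $k+1$ elements in the support of $x^*$ shows that $\sigma^*\ge f_{\min}/n$. Hence $f_{\min}/n^2\le\lambda^*\le f(E)$. We try every $\lambda=1.01^if_{\min}/n^2$ in this range, and analyze one with $\lambda^*/1.01\le\lambda\le\lambda^*$.

*First candidate.* Run Algorithm 1 on the truncation of $\mathcal M$ to rank $k+1$, with all demands equal to $\lambda$ and with $\omega=c$. The $k+1$ largest entries of $x^*$ give a 1-light base of cost at most $C_0$. So we obtain $k+1$ independent elements within the budget, each with load $\lambda/16$. This candidate has value $\lambda/16$. For other values of $\lambda$, we ignore the run if it fails or exceeds the budget.

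*Second candidate.* Replace each $e$ by copies of cost $c_e$ and demands $i\lambda/(100n)$, for $0\le i\le100n$. The copies are parallel in both $\mathcal M$ and $f$. Add $n$ free dummy elements of zero cost, demand, and $f$-value, and truncate the matroid to rank $n$. A base now specifies an independent set of $\mathcal M$ and a demand of at most $\lambda$ for each member.

Rounding down $(\lambda/\lambda^*)x^*$ gives a 1-light base of cost at most $C_0$ and total demand at least
$$Q=(k+\tau-0.01)\lambda.$$
For $\eta\ge0$, run Algorithm 1 with $\omega=\eta c-z$. It never fails, since the dummies form a 1-light base. Its output $D_\eta$ satisfies
$$z(D_\eta)\ge Q+\eta\,(c(D_\eta)-C_0).\tag{4}$$
Comparison with the dummy base also gives $\eta\,c(D_\eta)\le n\lambda$. Thus $c(D_\eta)=0$ for $\eta=(n+1)\lambda$.

If $c(D_0)\le C_0$, put $D=D_0$. Otherwise, bisection finds $\eta_1<\eta_2$ with outputs $D',D''$ such that
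$$c(D')>C_0\ge c(D''),\qquad(\eta_2-\eta_1)C_0\le\lambda/100.$$
Choose $\theta\in[0,1]$ with $\theta c(D')+(1-\theta)c(D'')=C_0$. By (4),
$$\theta z(D')+(1-\theta)z(D'')\ge Q-(\eta_2-\eta_1)(1-\theta)(C_0-c(D''))\ge Q-\lambda/100.$$

Now restrict the matroid to $D'\cup D''$, and maximize total demand over its base polytope subject to cost at most $C_0$. An optimal vertex can be found in polynomial time. It is a vertex of the base polytope or lies on one of its edges, and the ends of an edge differ by one exchange [25]. Let $D$ be that vertex, or the cheaper end of that edge.

In all cases, $c(D)\le C_0$ and $z(D)\ge(k+\tau-1.02)\lambda$. Moreover, $D$ is 32-light, because it lies in the union of at most two 16-light sets. The loads $z|_D/32$ are at most $\lambda/32$ each, so this candidate has value at least $(\tau-1.02)\lambda/32$.

The better candidate has value at least
$$\frac{\max\{2,\tau-1.02\}}{32}\,\lambda\ \ge\ \frac{\tau\lambda}{48.32}\ \ge\ \frac{\sigma^*}{50}.\qquad\square$$

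## 6 Enhanced Solution with Rerouting

The static value alone does not approximate RSP. For example, $k+1$ large servers sharing one unit of workload have $R_k=1$ but $\sigma_k=1/(k+1)$. In this section, we remove this gap on minor-free instances. Here $f$ again denotes the flow function of Section 4.1.

### 6.1 Analysis of the Network

We use two known results. The constants $\mu_h,s_h\ge1$ depend only on $h$.

- **Sparsity** (Mader [28]). A simple $K_h$-minor-free graph on $n$ vertices has at most $\mu_hn$ edges.
- **Separators** (Lee [23]; see [24] for a proof that avoids an error in the original). Consider the intersection graph of $n$ connected vertex sets in a $K_h$-minor-free graph. If it has $m$ edges, then deleting at most $s_h\sqrt m$ of its vertices leaves components of size at most $2n/3$.

Put $\zeta=6(\mu_h+1)s_h^2$ and $\gamma_h=144\zeta$. For a set $J$ of APs, write $\Gamma_t(J)=\bigcup_{j\in J}\Gamma_t(j)$.

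**Lemma 5.** *Consider a $K_h$-minor-free instance, an index $t$, and a rational $a>0$. Let $J$ be a set of APs with $\hat w(\Gamma_t(j))\le a$ for every $j\in J$. Then $J$ can be partitioned into groups $J_1,J_2,\dots$ such that*
$$\hat w(\Gamma_t(J_r))\le\gamma_ha\ \text{ for all }r,\qquad\sum_r\hat w(\Gamma_t(J_r))\le2\,\hat w(\Gamma_t(J)).$$

*Proof.* The statement concerns existence only. We may therefore scale $a$ and the weights to integers, and replace each client by unit-weight copies with the same vertex and threshold. Let $I=\Gamma_t(J)$.

*Regions.* At each vertex $v$ of $G$, order $I$ by increasing $\mathrm{dist}(i,v)-r_i$. Break ties by one fixed order of $I$. The triangle inequality gives:

$(*)$ If $u$ lies on a shortest path from $v$ to $i$, then every client that precedes $i$ at $u$ also precedes $i$ at $v$.

Let $U_i$ be the set of vertices at which $i$ is among the first $a$ clients. By $(*)$, $U_i$ is connected. For $j\in J$, the set $\Gamma_t(j)$ is an initial segment of the order at $j$, of size at most $a$. So $j\in U_i$ for every $i\in\Gamma_t(j)$. Let $\Phi$ be the intersection graph of the sets $U_i$. Every $\Gamma_t(j)$ with $j\in J$ is a clique of $\Phi$.

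*Counting edges.* Fix $I'\subseteq I$ and a nonempty sample $Z\subseteq I'$. Call two clients a *leading pair* if they are the first two members of $Z$ at some vertex. The *cell* of $i\in Z$ consists of the vertices at which $i$ is the first member of $Z$. By $(*)$, the nonempty cells are connected. Contracting them shows that at most $\mu_h|Z|$ pairs of cells are adjacent.

Suppose that $i$ is first and $i'$ is second at $v$. By $(*)$, a shortest path from $v$ to $i'$ stays in the cells of $i$ and $i'$. Either these cells are adjacent, or the vertex of $i'$ lies in the cell of $i$. In the latter case, $i'$ determines $i$. So there are at most $(\mu_h+1)|Z|$ leading pairs.

Now sample each client of $I'$ independently with probability $p=1/(a+1)$. Let $ii'$ be an edge of $\Phi[I']$, and take $v\in U_i\cap U_{i'}$. The edge becomes a leading pair if $i,i'$ are the only sampled clients among the first $a$ at $v$. This has probability at least $p^2(1-p)^a\ge p^2/3$. Taking expectations,
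$$|E(\Phi[I'])|\le3(a+1)(\mu_h+1)|I'|\le6(\mu_h+1)a|I'|.$$
Consequently, every induced subgraph of $\Phi$ on $n$ vertices has a separator of size at most $\sqrt{\zeta an}$.

*Recursive division.* Start with $I$. Whenever a set has $n>\gamma_ha$ members, take such a separator, which has size below $n/12$. Group the remaining components into two sides of size at most $2n/3$. Create two children, each consisting of one side together with the separator.

Each child has size at most $3n/4$, and the two sizes sum to at most $n(1+\sqrt{\zeta a/n})$. Every clique of the parent is contained in a child. Along any path of the recursion, the terms $\sqrt{\zeta a/n}$ of the divided sets sum to at most
$$\frac1{12}\sum_{i\ge0}(3/4)^{i/2}<\ln2.$$
So the product of the growth factors along any path is below 2, and the leaves have total size at most $2|I|$. Each leaf has size at most $\gamma_ha$. Assign each $j\in J$ to a leaf containing $\Gamma_t(j)$ to obtain the groups. □

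### 6.2 Algorithm

#### 6.2.1 Key Idea of Algorithm 2

Suppose that we only want to guarantee workload $a$. Then bottlenecks of size $a$ or more are irrelevant, and we may delete them.

Call a pair $(j,t)$ *small* if
$$\beta_{jt}+\hat w(\Gamma_t(j))<a.$$
For every pair that is not small, including those with $t=L$, replace $\beta_{jt}$ by $\infty$. Let $f_a$ be the flow function of the modified network. It is a finite rank function, given by (2) with every $(j,t(j))$ required to be small.

We have $f_a\ge f$. Also, any expression in (2) with value below $a$ uses only small pairs. Hence $\min\{f_a,a\}=\min\{f,a\}$, and so
$$R_k(f,A)\ge\min\{a,\sigma_k(f_a,A)\}.\tag{5}$$
Thus a static solution for the modified network certifies a guarantee with rerouting in the original one.

#### 6.2.2 Description of Steps in Algorithm 2

The algorithm tries all scales and keeps the best certificate. It needs neither the graph $G$ nor the value of $h$.

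**Algorithm 2: Robust Server Placement**

1. For each $a=2^if_{\min}\le f(\Omega)$, with $i\ge0$, apply Theorem 3 to $f_a$, the server matroid, the costs $c$, the budget $C_0$, and $k$. Call the result $(A_a,x_a)$.
2. Return a placement $A_a$ that maximizes the certificate $\min\{a,\mathrm{rem}_k(x_a)\}$.

### 6.3 Performance Analysis

The next lemma says that every set of servers has subsets of all sizes whose value is not much above the proportional share.

**Lemma 6.** *In a $K_h$-minor-free instance, for every $X\subseteq\Omega$ and every integer $1\le m\le|X|$, there is a set $Y\subseteq X$ with $|Y|=m$ and*
$$f_a(Y)\le2L\,\frac m{|X|}\,f_a(X)+3\gamma_ha.$$

*Proof.* Let $(J,t)$ attain the minimum in (2) for $f_a(X)$. Put
$$\beta=\sum_{j\in J}\beta_{j,t(j)},\qquad U=\hat w\Big(\bigcup_{j\in J}\Gamma_{t(j)}(j)\Big).$$
Split $J$ according to the value of $t(j)$, and apply Lemma 5 to each part. This is allowed because all pairs $(j,t(j))$ are small. Each resulting group has client weight at most $\gamma_ha$. Since $\Gamma_0$ is empty, these weights sum to at most $2LU$.

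Split each group into *chunks* by adding APs one at a time. Close a chunk as soon as its sum of $\beta_{j,t(j)}$ reaches $\gamma_ha$. Charge each chunk this sum plus the client weight of its group.

Each $\beta_{j,t(j)}$ is below $a$, so each charge is at most $3\gamma_ha$. For a closed chunk, the client weight is at most its $\beta$-sum. Each group has at most one unclosed chunk. The charges therefore total at most $2\beta+2LU$.

Now partition $X$ into *blocks*. The elements of $X$ at the APs of one chunk form a block, with the charge of that chunk. Each $(j,s)\in X$ with $j\notin J$ forms its own block, with charge $d_s$. By (2), the $f_a$-value of a block is at most its charge. The total charge is at most $2Lf_a(X)$.

Sort the nonempty blocks by increasing charge per element, and let $Y$ consist of the first $m$ elements. The blocks contained in $Y$ carry at most an $m/|X|$ fraction of the total charge. At most one further block meets $Y$. It has at least two elements, so it comes from a chunk and has charge at most $3\gamma_ha$. Subadditivity and monotonicity complete the proof. □

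**Lemma 7.** *In a $K_h$-minor-free instance, every $A\subseteq\Omega$ satisfies*
$$R_k(f_a,A)\le(2L+1)\,\sigma_k(f_a,A)+3\gamma_ha.$$

*Proof.* Write $\sigma=\sigma_k(f_a,A)$. We may assume that $\sigma<R_k(f_a,A)$. Take the minimizing distribution from Lemma 2. One of its sets, $H_1$, has $f_a(A\setminus H_1)\le\sigma$, and hence $|H_1|>k$. There must then be a second set $H_2$, with probability $\theta>0$, such that
$$(1-\theta)|H_1|+\theta|H_2|\le k.$$

Put $m=|H_1|-k$ and $X=H_1\setminus H_2$. Then
$$1\le m\le\theta(|H_1|-|H_2|)\le\theta|X|,\qquad\theta f_a(X)\le\theta f_a(A\setminus H_2)\le\sigma.$$
Lemma 6 gives a set $Y\subseteq X$ of size $m$ with $f_a(Y)\le2L\sigma+3\gamma_ha$. The set $H_1\setminus Y$ has exactly $k$ elements. Therefore
$$R_k(f_a,A)\le f_a(A\setminus H_1)+f_a(Y)\le(2L+1)\sigma+3\gamma_ha.\qquad\square$$

We can now prove the main result.

**Theorem 4.** *Algorithm 2 is deterministic, runs in polynomial time, and returns a feasible placement $A$. On every $K_h$-minor-free instance with $L$ bandwidth classes, and for every $k$,*
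$$R_k(g,A)\ge\frac{\mathrm{OPT}_k}{900L+18\gamma_h}.$$

*Proof.* There are polynomially many values of $a$, and each evaluation of $f_a$ is a maximum flow computation. Feasibility and the running time follow from Theorem 3.

Let $A^*$ maximize $R_k(f,\cdot)$ over feasible placements, and let $V$ be its value. By Lemma 1, $V\ge\mathrm{OPT}_k$. We may assume that $V>0$. Put $T=150L+3\gamma_h$.

Suppose first that $V/T\ge f_{\min}$. Then the algorithm tries some $a$ with $V/(2T)\le a\le V/T$. Since $f_a\ge f$ and $2L+1\le3L$, Lemma 7 gives
$$\sigma_k(f_a,A^*)\ge\frac{V-3\gamma_ha}{3L}\ge50a.$$
By Theorem 3, $\mathrm{rem}_k(x_a)\ge a$. So the best certificate is at least $a$, and (5) gives $R_k(f,A)\ge V/(2T)$.

Suppose next that $V/T<f_{\min}$. Since $V>0$, the set $A^*$ contains $k+1$ elements with positive singleton value. Hence $\sigma_k(f_a,A^*)>0$ for every $a$, and the best certificate is positive. By (5), $R_k(f,A)$ is positive, so it is at least $f_{\min}>V/T$.

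In both cases, Lemma 1 gives $R_k(g,A)\ge V/(6T)$. □

*Remark 1:* The proof applies unchanged if the rule that each server is used at most once is replaced by any single matroid constraint on $\Omega$.

## 7 Extension to Arbitrary Networks

Under its hypothesis, Theorem 1 excludes a constant ratio for RSP in general. However, Section 5 uses no assumption on the network or on $L$. It therefore gives three guarantees on all instances.

**Theorem 5.** *For every RSP instance and every $k$, one can find in deterministic polynomial time a feasible placement $A$, and a realizable vector $x$ supported on it, with the following properties.*

1. *(No rerouting.) The pair $(A,x)$ is a 150-approximation for maximizing $\mathrm{rem}_k(x)$ over feasible placements and realizable vectors supported on them.*
2. *(At most $k$ failures on average.) The placement $A$ is a 150-approximation for maximizing $\min\mathbb E\,g(A\setminus H)$, where the minimum is over all random $H\subseteq A$ with $\mathbb E|H|\le k$.*
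3. *(A benchmark with more failures.) For every integer $k'\ge k$,*
$$R_k(g,A)\ge\Big(1-\frac k{k'+1}\Big)\frac{\mathrm{OPT}_{k'}}{150}.$$

*Proof.* Apply Theorem 3 to $f$, and divide the returned vector by 3. By Lemma 1, the result $x$ is realizable, and $\mathrm{rem}_k(x)\ge\sigma^*/150$.

Every realizable vector lies in $P(f)$, which proves the first property. The second follows from Lemma 2 and $g\le f\le3g$.

For the third, let $A'$ attain $\mathrm{OPT}_{k'}$. If $\mathbb E|H|\le k$, Markov's inequality gives $|H|\le k'$ with probability at least $1-k/(k'+1)$. By Lemma 2,
$$\sigma^*\ge\sigma_k(f,A')\ge\Big(1-\frac k{k'+1}\Big)\mathrm{OPT}_{k'}.$$
Finally, $R_k(g,A)\ge\mathrm{rem}_k(x)$, since setting entries of $x$ to zero keeps it realizable. □

## 8 Conclusion

We have shown that RSP has a constant-factor approximation for any number of failures when the network excludes a fixed minor and the bandwidth-to-workload ratios have bounded spread. Under a subexponential hardness assumption for 3SAT, neither condition can simply be dropped. Without rerouting, neither is needed.

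The constants are large and have not been optimized, and we have not evaluated the algorithms experimentally. We also leave open the variant in Section 7 of [1] that allows at most one server per AP. Lemma 7 holds for it, but it needs a version of Theorem 3 for bipartite matchings.
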